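# CONCAVE GLOBAL MINIMIZATION WITH RANDOMLY PLACED LINEAR VARIABLES

Claude

*Autonomous unpublished manuscript*

A separable concave function of $n$ nonlinear and $k$ linear variables is to be minimized over a polytope defined by $m$ inequalities and by bounds on the variables. The data are arbitrary, but the choice of which variables are linear is uniformly random, and a linear variable receives the secant of its concave cost. This model includes independent, identically distributed columns from any distribution. It is shown that the difficulty of such a problem is governed by $\nu=mn/(k+1)$ in place of $n$. For $k\ge n$ and any fixed probability of failure, an $\varepsilon$-approximate solution of a quadratic problem is found with $((2+\nu)/\varepsilon)^{O(1+\nu)}$ linear programs, all over the same polytope. Under the same conditions a mixed zero-one program is solved exactly with $(2+\nu)^{O(1+\nu)}$ linear programs. The answer can be certified with a larger number of linear programs, which is still independent of the number of variables when $m$ and $n/k$ are fixed. Under the randomized gap exponential time hypothesis, the dependence on $\nu$ cannot be reduced to $2^{o(\nu)}$.

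*Key words*: Global minimization, concave quadratic programming, mixed zero-one programming, average case analysis.

## 1. Introduction

This paper concerns the separable concave problem

$$(\mathrm{SC})\qquad \operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\sum_{i=1}^n f_i(x_i)+d^ty,$$

where $y\in\mathbb R^k$. The nonempty polytope $\Omega$ is defined by $m\ge1$ inequalities $A_1x+A_2y\le b$ and by bounds on the variables, which are not counted in $m$. Separable concave quadratic programs and mixed zero-one programs are special cases.

Phillips and Rosen (1988) solved the quadratic case by branch and bound, using multiple-cost-row linear programs, that is, linear programs which differ only in their objectives. Their worst case bound is of order $(4n/\varepsilon)^{n/2}$ subproblems. For $m=20$, $n=25$ and $\varepsilon=0.001$ it allows about $10^{64}$ linear programs, whereas their random problems needed at most 6300. They also found problems with 50 or 100 linear variables easier than problems with none. No worst case analysis can account for this, since an adversary may give the linear variables zero columns. The question studied here is how much linear variables help when they resemble the nonlinear ones.

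The following *random placement model* is used. Write down any $N=n+k$ variables. Variable $j$ has a column, an interval $[0,\beta_j]$ with $0<\beta_j<\infty$, and a concave cost $f_j$ which is not affine on this interval and has $f_j(0)=0$. Write down any right-hand side, and any number of further linear variables. Now choose a uniformly random set $I$ of $n$ of the $N$ variables. These keep their costs. Each of the other $k$ receives its secant cost, of slope $\gamma_j=f_j(\beta_j)/\beta_j$.

The only randomness is in $I$. Suppose, for example, that all $N$ variables are drawn independently from one distribution, and that the last $k$ are linearized. After the variables are shuffled, the model holds conditionally on the data. The distribution may be sparse, discrete or heavy-tailed, and costs may depend on columns in any way. For zero-one programs, the model says that an arbitrary linear program is given and that $n$ random variables with range $[0,1]$ are required to be integer.

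Put

$$\rho=\frac n{k+1},\qquad \nu=m\rho .$$

The main result (Theorem 3) treats piecewise linear costs with at most $r$ pieces. For $k\ge n$ and any fixed probability of failure, the exact global minimum is found with

$$\big((2+\nu)r\big)^{O(1+\nu)}$$

cost rows. The bounds for quadratic and zero-one problems follow from this (Theorem 5). Thus a bound of the Phillips–Rosen form holds with $n$ replaced by $O(1+\nu)$. For rational data, $k\ge n$, and fixed $r$ or $\varepsilon$, the time is polynomial whenever $\nu=O(\log N/\log\log N)$. A bound for $k<n$ is also given. For $m=20$ and $n=25$, the parameter $\nu$ is about 10 at $k=50$ and about 1.2 at $k=400$. These figures are only an illustration. The algorithm here is not that of Phillips and Rosen, and their test problems are not claimed to satisfy the model exactly.

The closest earlier results concern random pure zero-one programs. Beier and Vöcking (2004) solve random knapsack problems in expected polynomial time. Dyer and Frieze (1989), Dey, Dubey and Molinaro (2023), Borst, Dadush, Huiberts and Tiwari (2023), and Borst, Dadush and Mikulincer (2023) obtain polynomial bounds for fixed $m$. These require particular classes of distributions, and the degree of the polynomial grows with $m$. They apply to $k=0$, where the present results give nothing. Here no distribution is imposed on the data, $m$ may grow, and for $k\ge n$ the number of linear programs depends on the dimensions only through $\nu$. The worst case approximation schemes of Vavasis (1992) and Del Pia (2026) require the number of concave directions to be fixed. Symmetry under permutation of the columns was used as a model for the simplex method by Smale (1983) and Blair (1986).

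Several ideas are borrowed. At a vertex the secants are inexact in at most $m$ variables, which is the basis of the duality gap estimates of Aubin and Ekeland (1976). Lemma 3 is the double count behind the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). Similar counts appear in Lovett, Wu and Zhang (2020) and Park and Pham (2024). Lemma 4 uses the method of Clarkson and Shor (1989). Small sets of variables whose treatment reduces a problem to a linear program are known as backdoors (Dilkina et al., 2009). The new steps are to apply sampling to the nonlinearities, which shows that a small backdoor exists, and to find that backdoor without searching through all $n$ variables.

Sections 2 and 3 introduce the underestimators and the backdoor (Theorem 1). Sections 4 and 5 develop the search algorithm, called stage I (Theorem 2), and Section 6 gives its probabilistic analysis. Stage I is correct with the prescribed probability but supplies no proof of optimality. Such proofs are obtained, at greater cost, in Section 7 (Theorem 4). Section 8 treats quadratic and zero-one problems, Section 9 discusses parallelism, and Section 10 contains the lower bound (Theorem 6).

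## 2. The linear underestimators

Add slack variables and write $\Omega=\{z: Az=b,\ 0\le z\le\beta\}$, with $m$ equations. Let $U$ be the set of the $N$ variables from which $I$ is drawn. A variable $j\notin U$ has a linear cost $\gamma_jz_j$ and a bound $0<\beta_j\le\infty$.

Until Section 8, each $f_j$ is the minimum of at most $r$ affine functions, called its *pieces*. A *cost row* is an affine objective obtained by giving each variable of $U$ either its secant or one of its pieces. For $J\subseteq U$ define

$$\psi_J(z)=\sum_{j\in J}f_j(z_j)+\sum_{j\notin J}\gamma_jz_j .$$

The problem is to minimize $\psi_I$. Each $\psi_J$ is concave and attains its minimum at a vertex. We assume general position:

(G1) At every vertex exactly $m$ variables, the *basic* ones, lie strictly between their bounds.

(G2) Every cost row, and every $\psi_J$, has only one minimizing vertex.

This loses no generality, by the perturbation method of Charnes (1952). Add $\tau^i$ to $b_i$, and add $\tau^{(m+1)j}z_j$ to the cost of the $j$th variable. For all small $\tau>0$ the polytope remains nonempty and (G1) holds. The vertex coordinates and the unperturbed costs of vertices are then polynomials in $\tau$ of degree at most $m$. The added terms occupy disjoint ranges of higher degrees, so different vertices have different values, which gives (G2).

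The perturbation only relaxes the original inequalities. Hence an optimal basis gives an optimal vertex of the original problem at $\tau=0$. The perturbation does not depend on $I$, and all sufficiently small $\tau$ lead to the same comparisons. For rational data a $\tau$ with polynomially many bits suffices.

Let $z(J)$ be the minimizing vertex of $\psi_J$, let $v(J)$ be its value, and let $B(J)$ be its set of basic variables. A concave function which is not affine lies strictly above its secant in the interior of its interval. So for $J\subseteq J'$ we have $\psi_J\le\psi_{J'}$, with equality at a vertex exactly when no variable of $J'\setminus J$ is basic there.

**Lemma 1.** *If $J\subseteq J'$ then $v(J)\le v(J')$. Equality holds if and only if $(J'\setminus J)\cap B(J)=\emptyset$, and in that case $z(J)=z(J')$.*

**Proof.** We have $v(J)\le\psi_J(z(J'))\le v(J')$. If both inequalities are equalities, the first gives $z(J')=z(J)$ by (G2), and the second shows that no variable of $J'\setminus J$ is basic there. Conversely, if no such variable is basic at $z(J)$, then $v(J')\le\psi_{J'}(z(J))=v(J)$. □

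## 3. Exceptional variables

Fix $J\subseteq U$ and write $z=z(J)$ and $B=B(J)$. For each $j\in U$ take the first piece of $f_j$ which is active at $z_j$. For $K\subseteq U$, let $\Gamma_K$ be the cost row which uses these pieces on $K$ and secants elsewhere. Then $\Gamma_K\ge\psi_K$ on $\Omega$, with equality at $z$. In particular, $z$ minimizes $\Gamma_J$.

By (G1), each nonbasic variable $j$ determines an edge $e_j$ leaving $z$, along which only $z_j$ and the basic variables change. A cost row is minimized at $z$ if and only if it decreases along none of these edges. The change of $\Gamma_K$ along $e_j$ depends on $K$ only through $K\cap(B\cup\{j\})$. Define the set of *exceptional variables* by

$$V(J)=(J\cap B)\ \cup\ \{j\notin B:\ \Gamma_{J\cap B}\text{ strictly decreases along }e_j\}.$$

This set depends only on $z(J)$ and $J\cap B(J)$.

**Lemma 2.** (a) $V(J)\subseteq J$.

(b) *If $j\in V(J)$ then $v(J\setminus\{j\})<v(J)$.*

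(c) *The vertex $z(J)$ is the minimizer of a cost row which uses secants outside $V(J)$.*

**Proof.** (a) If $j\notin J\cup B$, then $\Gamma_{J\cap B}$ changes along $e_j$ as $\Gamma_J$ does, so it does not decrease.

(b) If $j$ is basic, then $\psi_{J\setminus\{j\}}(z)<\psi_J(z)$. If $j$ is nonbasic, then $\Gamma_{J\setminus\{j\}}$ has the value $v(J)$ at $z$ and changes along $e_j$ as $\Gamma_{J\cap B}$ does. It therefore takes values below $v(J)$, and so does $\psi_{J\setminus\{j\}}\le\Gamma_{J\setminus\{j\}}$.

(c) Along $e_j$, the cost row $\Gamma_{V(J)}$ changes as $\Gamma_J$ does if $j\in V(J)$, and as $\Gamma_{J\cap B}$ does otherwise. It decreases in neither case. □

All the probabilistic estimates come from the next lemma.

**Lemma 3.** *Suppose that at most $M$ objects are attached to each $J\subseteq U$, and that each object has a support, which is an $s$-element subset of $U\setminus J$. Say that the object occurs if $I$ is the union of $J$ and its support. Then the expected number of objects which occur is at most $M\rho^s$.*

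**Proof.** We may assume $s\le n$. An object can occur only if $|J|=n-s$, and it then does so with probability $1/\binom Nn$. The expectation is at most

$$M\,\frac{\binom N{n-s}}{\binom Nn}=M\,\frac{n(n-1)\cdots(n-s+1)}{(k+1)\cdots(k+s)}\le M\rho^s.\qquad\square$$

**Theorem 1.** *In the random placement model, the expected size of $V(I)$ is at most $\nu$.*

**Proof.** If $j\in V(I)$, then $j\in B(I\setminus\{j\})$ by Lemmas 2(b) and 1. Apply Lemma 3 with $s=1$, attaching to $J$ the at most $m$ elements of $B(J)\cap(U\setminus J)$. □

Thus the global minimizer solves a linear program whose cost row differs from the secant underestimator in at most $\nu$ variables on average. A tail estimate will need the following deterministic bound.

**Lemma 4.** *For every $J\subseteq U$ and $s\ge1$, there are at most $(e(m+s)/s)^s$ sets $Y\subseteq U\setminus J$ with $|Y|=s$ and $Y\subseteq V(J\cup Y)$.*

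**Proof.** Form a set $R$ by including each element of $U\setminus J$ independently with probability $\theta=s/(m+s)$. For each $Y$ as in the statement, consider the event that $Y\subseteq R$ and that $R\setminus Y$ misses $B(J\cup Y)$. Its probability is at least $\theta^s(1-\theta)^m$.

On this event Lemma 1 gives $z(J\cup R)=z(J\cup Y)$, and the sets $J\cup R$ and $J\cup Y$ contain the same basic variables. Hence $V(J\cup R)=V(J\cup Y)$, and Lemma 2(a) gives $Y=V(J\cup R)\setminus J$. So $R$ determines $Y$, and the events are disjoint. Their number is at most

$$\theta^{-s}(1-\theta)^{-m}=\Big(\frac{m+s}s\Big)^s\Big(1+\frac sm\Big)^m\le\Big(\frac{e(m+s)}s\Big)^s.\qquad\square$$

## 4. Essential and reachable sets

Theorem 1 does not say where the exceptional variables are. They need not be basic in the initial linear program, and trying all small subsets of $I$ would raise $n$ to a power which grows with $\nu$. They will be located by solving a sequence of relaxations of the problem.

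Fix $I$. For $X\subseteq I$, consider the relaxation in which the variables of $X$ are also linearized, and write

$$z[X]=z(I\setminus X),\quad v[X]=v(I\setminus X),\quad B[X]=B(I\setminus X),\quad V[X]=V(I\setminus X).$$

We call $v[X]$ the *value* of $X$. It does not increase when $X$ grows, and $z[\emptyset]$ is the desired vertex. A set $T\subseteq I$ is *essential* if $T\subseteq B[T]$. Put $T(X)=X\cap B[X]$.

**Lemma 5.** *The set $T(X)$ is essential and has value $v[X]$. Every other essential subset of $X$ has a strictly larger value.*

**Proof.** No variable of $X\setminus T(X)$ belongs to $B[X]$. By Lemma 1, $T(X)$ and $X$ have the same value and the same vertex, so $T(X)$ is essential. Suppose that an essential set $T\subseteq X$ has value $v[X]$. Lemma 1 shows that $X\setminus T$ misses $B[X]$ and that $B[X]=B[T]\supseteq T$. Hence $T=T(X)$. □

In particular, the empty set is essential and has a larger value than any other essential set.

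Call $X\subseteq I$ *reachable* if there is a chain

$$\emptyset=X_0\subsetneq X_1\subsetneq\cdots\subsetneq X_h=X,\qquad X_i=X_{i-1}\cup T(X_i).$$

The essential sets $T(X_i)$ are the *links* of the chain. The next lemma is the key to the algorithm. It shows that the exceptional variables of one relaxation can be assembled from relaxations of smaller value.

**Lemma 6.** *Let $T$ be essential and let $Y\subseteq V[T]$. There is a reachable set $X$ with $Y\subseteq X\subseteq T\cup Y$, which has a chain whose links all have values smaller than $v[T]$.*

**Proof.** Note that $Y$ is disjoint from $T$ by Lemma 2(a). We use induction on $|Y|$, taking $X=\emptyset$ for $Y=\emptyset$. Otherwise let $T'=T(T\cup Y)$. By Lemmas 5 and 2(b),

$$v[T']=v[T\cup Y]<v[T].$$

So $T'$ is not contained in $T$, and it contains some $j\in Y$. Let $X'$ be the set obtained for $Y\setminus\{j\}$, and put $X=X'\cup T'$. Then $Y\subseteq X\subseteq T\cup Y$ and $j\in X\setminus X'$. The set $T'$ is the essential subset of least value of $T\cup Y$, and it lies in $X$. Therefore $T(X)=T'$, and the chain for $X'$ extends to $X$ with the link $T'$. □

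**Lemma 7.** *In the random placement model, the expected number of essential sets of size $s$ is at most $\binom ms\rho^s$. The expected number of reachable sets of size $s$ is at most $(2\nu)^s$.*

**Proof.** For the first claim, apply Lemma 3, attaching to $J$ the $s$-element subsets of $B(J)\cap(U\setminus J)$.

For the second, let $s\ge1$ and $J=I\setminus X$, and read a chain for $X$ backwards. Its last increment $D_h=X_h\setminus X_{h-1}$ is a nonempty subset of $B(J)$. The preceding increment is a nonempty subset of $B(J\cup D_h)$, and so on. Given $J$, there are $2^{s-1}$ choices for the sizes of the increments, and then at most $m^s$ choices for the increments themselves. Apply Lemma 3 to these sequences, with their unions as supports. □

## 5. Stage I: The search algorithm

The algorithm lists the essential sets in order of value, and it stops on reaching the empty set. Its parameters are a size limit $L$ and a budget $Q$.

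**Alg1($L$, $Q$)**

1. Start with an empty list, and set $\mathcal X:=\{\emptyset\}$.
2. For each new $X\in\mathcal X$, minimize over $\Omega$ each of the at most $(r+1)^{|X|}$ cost rows which use secants outside $X$. Store those solution vertices at which at most $L$ variables of $I$ are basic.
3. A *candidate* is a pair $(z,T)$ in which $z$ is a stored vertex, $T\subseteq I$ consists of variables basic at $z$, and $T$ contains no listed set. Choose a candidate which minimizes $\psi_{I\setminus T}(z)$. If there is none, give up.
4. If $T=\emptyset$, stop and return $z$. Otherwise append $T$ to the list.
5. Close $\mathcal X$ under the following rule. If $X\in\mathcal X$, $T'$ is listed, $|X\cup T'|\le L$, and $T'$ is the first listed set contained in $X\cup T'$, then put $X\cup T'$ in $\mathcal X$. Go to 2.

The algorithm also gives up as soon as $\sum_{X\in\mathcal X}(r+1)^{|X|}$ exceeds $Q$. It therefore solves at most $Q$ linear programs, all over $\Omega$. Every listed set enters $\mathcal X$, and each stored vertex has at most $2^L$ candidates. So the remaining work is polynomial in $Q$, $2^L$ and the size of the input.

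Call the list *correct* if it consists of essential sets in nondecreasing order of value, and no unlisted essential set has a smaller value than a listed one.

**Lemma 8.** *Suppose that the list is correct on entering step 2.*

(a) *The family $\mathcal X$ consists exactly of the reachable sets of size at most $L$ which have a chain with all links listed.*

(b) *Let $T^*$ be an unlisted essential set of least value. If $|T^*|+|V[T^*]|\le L$, then step 3 chooses $(z[T],T)$ for an unlisted essential set $T$ of least value.*

**Proof.** (a) If a set $X$ contains a listed set, then Lemma 5 and correctness show that $T(X)$ is listed and is the first listed set contained in $X$. So the rule of step 5 extends chains by listed links, and it makes every such extension within the size limit.

(b) Apply Lemma 6 to $T^*$ with $Y=V[T^*]$. The resulting set $X$ has at most $L$ elements. Its links have values smaller than $v[T^*]$, so they are listed, and $X\in\mathcal X$. By Lemma 2(c), step 2 has found $z[T^*]$. The variables of $I$ basic at this vertex lie in $T^*\cup V[T^*]$, so the vertex has been stored. Since $T(T^*)=T^*$ is unlisted, $T^*$ contains no listed set. Thus $(z[T^*],T^*)$ is a candidate, of value $v[T^*]$.

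For any candidate $(z,T)$, the essential set $T(T)\subseteq T$ is unlisted. Hence

$$\psi_{I\setminus T}(z)\ge v[T]=v[T(T)]\ge v[T^*].$$

For the chosen candidate, equality holds throughout. Then $z=z[T]$ by (G2), so $T\subseteq B[T]$. Thus $T$ is an unlisted essential set of value $v[T^*]$. □

Induction on the iterations now proves

**Theorem 2.** *Suppose that every essential set $T$ satisfies $|T|+|V[T]|\le L$. Then $\mathcal X$ contains only reachable sets. Unless its budget is exceeded,* Alg1 *lists all nonempty essential sets and returns the global minimizer $z(I)$.*

## 6. Probabilistic analysis

Given $0<\delta<1$, define

$$s=\lceil m\log_2(1+2\rho)+\log_2(4/\delta)\rceil,\qquad w=s+\lceil6\rho(m+s)\rceil,\qquad L=s+w, \tag{1}$$

and let

$$Q=\frac2\delta\,\big(1+2\nu(r+1)\big)^L. \tag{2}$$

We first check the hypothesis of Theorem 2. In the sums below, $T$ ranges over the essential sets. By Lemma 7,

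$$\mathbb E\sum_T2^{|T|}\le(1+2\rho)^m .$$

So the probability that some essential set has $s$ or more elements is at most $\delta/4$.

Next we count pairs $(T,Y)$ with $T$ essential, $|T|=t$, $Y\subseteq V[T]$ and $|Y|=s$. Put $J=I\setminus(T\cup Y)$. Then $Y\subseteq V(J\cup Y)$ and $T\subseteq B(J\cup Y)$. For a given $J$, Lemma 4 bounds the number of choices for $Y$, and there are then at most $\binom mt$ choices for $T$. Applying Lemma 3 with support $T\cup Y$, and summing over $t$, gives

$$\mathbb E\sum_T\binom{|V[T]|}s\le(1+\rho)^m\Big(\frac{e\rho(m+s)}s\Big)^s .$$

Since $\binom ws\ge(w/s)^s$, the probability that some $V[T]$ has $w$ or more elements is at most

$$(1+\rho)^m\Big(\frac{e\rho(m+s)}w\Big)^s\le(1+\rho)^m2^{-s}\le\frac\delta4 .$$

The hypothesis of Theorem 2 therefore fails with probability at most $\delta/2$.

It remains to check the budget. For any value of $L$, Lemma 7 gives

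$$\mathbb E\sum_{\substack{X\text{ reachable}\\|X|\le L}}(r+1)^{|X|}\ \le\ \sum_{i=0}^L\big(2\nu(r+1)\big)^i\ \le\ \big(1+2\nu(r+1)\big)^L. \tag{3}$$

By Markov's inequality, the sum on the left exceeds $Q$ with probability at most $\delta/2$. This proves the main result.

**Theorem 3.** *Let the data be arbitrary, with concave costs of at most $r$ pieces, and let $I$ be drawn as in the random placement model. With the parameters* (1) *and* (2), Alg1 *solves at most $Q$ linear programs and returns a global minimizer with probability at least $1-\delta$. Here*

$$L=O\big(\nu+\log(2/\delta)\big)\quad\text{if }k\ge n,$$

$$L=O\big(\nu\log(2\rho)+\rho\log(2/\delta)\big)\quad\text{if }k<n.$$

The implied constants are absolute. The proof uses $\rho$ only as an upper bound for $n/(k+1)$, and it permits further linear variables. Hence the linear and nonlinear variables need not be identically distributed. It is enough that some $k$ of the linear variables are placed as in the model, and the algorithm need not know which they are.

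## 7. Stage II: Verifying optimality

A vertex returned by stage I is always feasible, but on an unfavorable instance it may fail to be optimal. With a larger size limit, the algorithm can check its own answer. The reason is that an essential set with many exceptional variables forces $\mathcal X$ to be large.

**Theorem 4.** *Let $s\ge1$ and $L\ge m+s$.*

(a) *Suppose that* Alg1 *returns a vertex, and that $\mathcal X$ then has fewer than $\binom{L-m+1}s$ members of size at most $m+s$. Then this vertex is a global minimizer, whatever $I$ may be.*

(b) *In the random placement model, the conditions in* (a) *hold with probability at least $1-\delta$ if*

$$s=\lceil m\log_2(1+2\nu)+\log_2(2/\delta)\rceil,\qquad L=m+\lceil2s(1+2\nu)\rceil,$$

*and $Q$ is given by* (2).

**Proof.** (a) Suppose inductively that the list is correct, and let $T^*$ be as in Lemma 8. Then $|T^*|\le m$. If $|V[T^*]|\ge L-m+1$, apply Lemma 6 to each $s$-element subset $Y$ of $V[T^*]$. The resulting sets $X$ are distinct, because $X\setminus T^*=Y$. They have at most $m+s$ elements, and they belong to $\mathcal X$ by Lemma 8(a). Since $\mathcal X$ never shrinks, this contradicts the hypothesis. So $|T^*|+|V[T^*]|\le L$, and Lemma 8(b) continues the induction. At the last iteration it shows that $z[\emptyset]$ is returned.

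(b) By Lemma 7 and Markov's inequality, with probability at least $1-\delta/2$ the number of reachable sets of size at most $m+s$ is at most

$$\frac2\delta(1+2\nu)^{m+s}\le\big(2(1+2\nu)\big)^s<\binom{L-m+1}s .$$

In that case Lemma 6 shows, as in (a), that $|V[T]|\le L-m$ for every essential $T$. So Theorem 2 applies, $\mathcal X$ contains only reachable sets, and the test is passed unless the budget is exceeded. By (3), the budget accounts for a further probability of at most $\delta/2$. □

For $k\ge n$ and fixed $r$ and $\delta$, this gives a certified solution with $2^{O(m^2\log^2(2m))}$ linear programs, however many variables there are.

A second certificate has a cost which, for fixed $r$ and $\delta$, depends on $\nu$ alone. Let $K$ be the union of the sets listed by stage I. The lower bound $v(K)\le v(I)$ is always valid. It can be computed from at most $r^{|K|}$ cost rows, which use a piece for each variable of $K$ and secants elsewhere.

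When stage I ends as in Theorem 2, every essential set lies in $K$. Then $T(I\setminus K)=\emptyset$, and Lemma 5 gives $v(K)=v(I)$, so the lower bound is exact. By Lemma 7, the union of all essential sets has expected size at most

$$\sum_tt\binom mt\rho^t=\nu(1+\rho)^{m-1}\le\nu e^\nu .$$

## 8. Quadratic and zero-one problems

In a quadratic problem, $f_j(t)=c_jt-\frac12\lambda_jt^2$ with $\lambda_j>0$. Let

$$E=\max_{j\in I}\tfrac18\lambda_j\beta_j^2,$$

which is the largest error that a single secant can make. Call a feasible point *$\varepsilon$-approximate* if its value is within $\varepsilon E$ of the global minimum. This is at least as strict as the tolerance of Phillips and Rosen, whose scale factor is at least $\frac18\sum_{j\in I}\lambda_j\beta_j^2$ when the intervals $[0,\beta_j]$ form their enclosing rectangle.

**Theorem 5.** *In the random placement model, let $k\ge n$ and fix $0<\delta<1$. Each of the following is obtained with probability at least $1-\delta$.*

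(a) *For a quadratic problem and $0<\varepsilon\le1$, an $\varepsilon$-approximate solution is found with $((2+\nu)/\varepsilon)^{O(1+\nu)}$ linear programs.*

(b) *For rational data with $\beta_j=1$ on $U$, the program*

$$\min\{\gamma^tz:\ z\in\Omega,\ z_j\in\{0,1\}\text{ for }j\in I\}$$

*is solved exactly, or correctly reported to be infeasible, with $(2+\nu)^{O(1+\nu)}$ linear programs.*

*For rational data, the running times obey the same bounds, multiplied by a polynomial in the size of the input.*

**Proof.** (a) Take $L$ from (1) and put $r=\lceil\sqrt{L/\varepsilon}\,\rceil\ge2$. As in Rosen and Pardalos (1986), replace each $f_j$ by its piecewise linear interpolant on $r$ equal intervals. The interpolant is concave, is not affine, and has the same secant. It lies below $f_j$ by at most $\lambda_j\beta_j^2/(8r^2)$, and it is exact at the bounds.

Apply Theorem 3 to the interpolants. Their minimum is a lower bound for the quadratic problem. At the returned vertex, at most $L$ variables of $I$ lie strictly between their bounds. The error is therefore at most $LE/r^2\le\varepsilon E$.

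(b) Following the penalty idea of Raghavachari (1969), take

$$f_j(t)=\gamma_jt+M\min\{t,1-t\},$$

which has two pieces and secant slope $\gamma_j$. Vertices of $\Omega$ have polynomially many bits. So there is an $M$ with polynomially many bits, chosen independently of $I$, for which any fractional coordinate of a vertex incurs a penalty greater than the range of $\gamma^tz$ on $\Omega$.

If the zero-one program is feasible, its optimum is attained at a vertex of $\Omega$, because fixing variables at their bounds defines a face. A vertex minimizing $\psi_I$ is then optimal for it. Otherwise such a vertex is fractional on $I$. Apply Theorem 3 with $r=2$. □

## 9. Parallel implementation

Each execution of step 2 is one multiple-cost-row linear program, whose rows can be solved independently. In a successful run as in Theorem 2, the number of iterations equals the number of essential sets. By Lemma 7, the expected number of these sets is at most $(1+\rho)^m\le e^\nu$.

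With more processors, one round is enough. Take $L$ from (1), solve all cost rows which use pieces on at most $L$ variables of $I$, and return the vertex with the least value of $\psi_I$. There are at most $(1+nr)^L$ such rows. By Lemma 2(c) and Section 6, the answer is optimal with probability at least $1-\delta/2$. The sequential rounds of Alg1 are what remove $n$ from the base of this bound.

## 10. A lower bound

We use the randomized gap exponential time hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017), in its standard bounded occurrence form. It concerns formulas with $p$ variables and three literals per clause, in which each variable occurs at most $C$ times. It asserts that, for some constants $C,\eta>0$, no randomized algorithm running in time $2^{o(p)}$ distinguishes satisfiable formulas from those for which every assignment violates at least $\eta p$ clauses.

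**Theorem 6.** *Assume this hypothesis, and fix an integer $\kappa\ge1$. There is no algorithm, with running time $2^{o(\nu)}$ times a polynomial in the input size, which finds a $\frac12$-approximate solution with probability at least $\frac23$ for all quadratic data in the random placement model with $k=\kappa n$.*

**Proof.** Choose an integer constant $h$ with $Ce^{-h}\le\eta/10$, and let $g=(\kappa+1)h$. Represent each Boolean variable by $g$ copies in $[0,1]$, forced to be equal by a cycle of $g$ inequalities. For each clause, require that the values of its three literals sum to at least 1. The point with all coordinates $\frac12$ is feasible. Give every copy the cost $t(1-t)$, whose secant is zero, so that $E=\frac14$. With $n=hp$ and $k=\kappa n$ we have

$$m\le(g+C)p,\qquad \nu\le m/\kappa\le(2h+C)p .$$

If the formula is satisfiable, the global minimum is zero for every $I$. A $\frac12$-approximate solution then has value at most $\frac18$.

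Suppose instead that every assignment violates at least $\eta p$ clauses. A given Boolean variable has no copy in $I$ with probability at most $(k/N)^g\le e^{-h}$. So with probability at least $\frac9{10}$, fewer than $\eta p$ clauses contain such a variable. In that case, round any feasible point to the nearest zero-one assignment. Some violated clause has copies in $I$ for all of its variables. One of its literals has value at least $\frac13$, and this value is at most $\frac12$ because the literal was rounded to false. The objective is therefore at least $\frac29>\frac18$.

Drawing $I$ and running the supposed algorithm would thus distinguish the two cases in time $2^{o(p)}$, with bounded error. □

Variables with zero columns may be added, in the same ratio $k/n$, without affecting the proof. The lower bound therefore also holds when $n$ is polynomially larger than $\nu$.

## 11. Conclusions

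When the linear variables are placed at random, the number of nonlinear variables which need individual treatment is at most $mn/(k+1)$ on average, for any data. For $k\ge n$ and fixed tolerance and failure probability, a solution can be found in time $2^{O((1+\nu)\log(2+\nu))}$ times a polynomial. Under the hypothesis of Section 10, this exponent is optimal up to the logarithmic factor.

The constants have not been optimized, and no computational tests are reported. It remains open whether the logarithmic factor can be removed, and whether optimality can be certified as cheaply as the solution is found.
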